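# THE MINIMUM VOLUME COVERING ELLIPSOID OF MANY ELLIPSOIDS IN NEARLY MATRIX MULTIPLICATION TIME PER ELLIPSOID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S$ be the convex hull of $m$ full-dimensional ellipsoids in $\mathbb R^n$, and suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. For every fixed $\eta>0$, we give a randomized algorithm that computes a $(1+\epsilon)$-approximation to the minimum volume covering ellipsoid of $\mathcal S$ in $\tilde O(mn^{\omega+\eta}+\sqrt m\,n^{\omega+5})$ operations, where $\tilde O$ hides powers of $\log(mn/\epsilon)$. For $m\ge n^{10}$, this is within a factor $\tilde O(n^\eta)$ of the cost of factoring the input matrices once. The algorithm of Yıldırım makes $O(n^2/\epsilon)$ passes over the ellipsoids, and cutting plane methods take $\tilde O(mn^{\omega+2}+n^6)$ operations. A simpler variant of our algorithm takes $\tilde O(mn^{\omega+1}+\sqrt m\,n^{\omega+3}+n^6)$ operations, which improves on the latter bound polynomially whenever $m\ge n^{2+c}$ for a fixed $c>0$. The same bounds hold for a $(1+\delta)n$-rounding of $\mathcal S$. The results hold in the real number model of computation and involve no condition number.

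**Key words.** minimum volume covering ellipsoids, Löwner ellipsoids, rounding of convex sets, cutting plane methods, sketching

**AMS subject classifications.** 90C25, 90C22, 68W20

## 1. Introduction

Let $\mathcal E_1,\dots,\mathcal E_m\subset\mathbb R^n$ be full-dimensional ellipsoids with convex hull $\mathcal S$. We study the complexity of approximating the minimum volume covering ellipsoid $\mathrm{MVCE}(\mathcal S)$. This problem arises when ellipsoidal bounds on several objects are merged into one, as in bounding volume hierarchies [28].

An ellipsoid $\mathcal E\supseteq\mathcal S$ is a *$(1+\epsilon)$-approximation* to $\mathrm{MVCE}(\mathcal S)$ if $\operatorname{vol}\mathcal E\le(1+\epsilon)\operatorname{vol}\mathrm{MVCE}(\mathcal S)$. It is a *$(1+\delta)n$-rounding* of $\mathcal S$ if its image under scaling about its center by $1/((1+\delta)n)$ lies in $\mathcal S$. We assume $\epsilon,\delta\in(0,1]$.

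Yıldırım [28] extended the first-order methods of Khachiyan [12] and of Kumar and Yıldırım [13] from points to ellipsoids. His algorithm makes $O(n^2/\epsilon)$ passes over the input and takes $O(mn^{O(1)}/\epsilon)$ operations, with an exponent above five. Later work on first-order methods has concentrated on sets of points; see [24, 7, 27, 16].

For ellipsoids, high accuracy is available from general methods. The problem is a determinant maximization problem with $m$ linear matrix inequalities [3], which the interior-point method of [26] solves in $\tilde O(\sqrt{mn})$ iterations. The cutting plane methods of [14, 10] need $\tilde O(n^2)$ passes, and so does Clarkson's sampling method [6]. This leads to $\tilde O(mn^{\omega+2}+n^6)$ operations (Corollary 2.5), the best high-accuracy bound known to us for large $m$.

Tall linear programs can be solved in nearly linear time [4]. Liu et al. [17] extended this to convex constraints of bounded dimension, with a polynomial dependence on that dimension. Our constraints are matrix inequalities of order $n+1$, so this dependence is exactly what is at issue here. Solvers for general semidefinite programs have also become faster (see, e.g., [21]), but we know of no specialization of them that attains (1) below.

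Our main result (Theorem 4.6) is that, for every fixed $\eta>0$, a randomized algorithm computes a $(1+\epsilon)$-approximation in

$$\tilde O\big(mn^{\omega+\eta}+\sqrt m\,n^{\omega+5}\big)\tag{1}$$

operations. Thus, for $m\ge n^{10}$, solving the problem costs essentially as much as testing a single candidate ellipsoid by matrix factorizations. Since every $\omega>9/4$ is admissible [19, 15], the cost is then $\tilde O(mn^{2.26})$, for an input of size $\Theta(mn^2)$. For smaller $m$ we also prove the bound

$$\tilde O\big(mn^{\omega+1}+\sqrt m\,n^{\omega+3}+n^6\big).\tag{2}$$

We claim no improvement for $m\le n^2$. Unlike the algorithm of [28], ours is randomized and does not return a core set.

We still make $\tilde O(n^2)$ rounds of containment tests, but we arrange that almost all tests can be skipped. First, the iterates are growing sums of matrices, so that the slack matrices of almost all ellipsoids only increase. Second, a barrier on a random sample of the ellipsoids makes these slack matrices change slowly on average. Third, we follow each slack matrix through nested sketches and rarely factor it.

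Several tools come from earlier work. Locating the constraints that change by a heavy hitter sketch, and checking only those, is the approach of [4, 17]. Bilinear Gaussian sketches of the spectrum were studied in [1, 18, 22], and our update of a sketch is that of ensemble square root filters [23]. The mixture of volumetric and logarithmic barriers goes back to Vaidya [25]; see also [14]. Testing a point between a feasible point and the cutting plane query is the in-out idea of [2]. We prove the versions of these tools that we use.

Section 2 contains the formulation and the elimination of its multipliers. Section 3 shows how to screen containment tests. Section 4 presents the algorithm and the main theorem, section 5 treats rounding, and section 6 concludes.

### 1.1. Notation

Put $p:=n+1$ and $d:=p(p+1)/2$. The space $\mathcal S^p$ of symmetric matrices, with the trace inner product $\bullet$, is identified isometrically with $\mathbb R^d$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $S\succ0$ we put $\|F\|_S:=\|S^{-1/2}FS^{-1/2}\|_F$. The $j$th largest eigenvalue of $M$ is $\lambda_j(M)$. A *$\zeta$-minimizer* is a point whose value is within $\zeta$ of the infimum.

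We fix $\omega\in(2,3]$ as in the abstract, $\eta\in(0,1]$, and $J:=\lceil1/\eta\rceil$. Constants $c,C>0$, and those in $O(\cdot)$, may depend on $\omega$ and $\eta$. Arithmetic operations, comparisons, square roots, logarithms, and uniform or Gaussian random draws have unit cost.

## 2. Preliminaries

Inverses, determinants, and Cholesky factors of order $p$ cost $\tilde O(p^\omega)$. If $M$ is not positive definite, the block Cholesky recursion produces $v\ne0$ with $v^TMv\le0$ at the same cost [5]. We can also count the eigenvalues of $M$ above a given number at this cost, using the characteristic polynomial [11] and Descartes' rule of signs.

Let $u\le v$. The singular values of a $u\times v$ standard Gaussian matrix lie within $\sqrt u+t$ of $\sqrt v$, except with probability $2e^{-t^2/2}$ [8, Theorem II.13]. A *sketch with $k$ columns* is a matrix $\Pi$ with independent $N(0,1/k)$ entries. In particular, for fixed $y$,

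$$\tfrac12\|y\|^2\le\|\Pi^Ty\|^2\le2\|y\|^2\quad\text{except with probability }O(e^{-ck}).\tag{3}$$

**Theorem 2.1** (Lee, Sidford, and Wong [14]). *Let $0<\varrho<R$. There is a randomized algorithm that queries points $y\in\mathbb R^d$, receives a vector $g\ne0$ for each, and stops after an expected $O(d\log(dR/\varrho))$ queries and $O(d^3\log^{O(1)}(dR/\varrho))$ further operations. When it stops, no ball of radius $\varrho$ in $[-R,R]^d$ lies in all the half-spaces $\{y':g^T(y'-y)\le0\}$.*

### 2.1. Determinant maximization

We use the standard lifting (cf. [12]):

$$\text{(P)}\qquad f^*:=\max\{\log\det X:\ X\succ0,\ (x,1)^TX(x,1)\le1\text{ for all }x\in\mathcal S\}.$$

**Lemma 2.2.** *If $X$ is feasible for* (P) *and $\log\det X\ge f^*-\epsilon$, then $\{x:(x,1)^TX(x,1)\le1\}$ is a $(1+\epsilon)$-approximation to $\mathrm{MVCE}(\mathcal S)$.*

*Proof.* Write $(x,1)^TX(x,1)=(x-c)^TQ(x-c)+\beta$ with $0<\beta<1$. Then $\det X=\beta\det Q$. Relative to the unit ball, the squared volume of the ellipsoid is $\beta(1-\beta)^n/\det X\le n^np^{-p}/\det X$. Every covering ellipsoid arises with $\beta=1/p$, for which equality holds. Hence the minimum squared volume is $n^np^{-p}e^{-f^*}$, and the volume ratio is at most $e^{\epsilon/2}\le1+\epsilon$. ∎

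One Cholesky factorization per ellipsoid gives $\mathcal E_i=\{c^i+T^iu:\|u\|\le1\}$. Let

$$B_i:=\begin{bmatrix}T^i&c^i\\0&1\end{bmatrix},\qquad G:=\operatorname{diag}(1,\dots,1,-1),\qquad E:=\operatorname{diag}(0,\dots,0,1).$$

For a *pair* $Z=(\rho,X)\in\mathbb R\times\mathcal S^p$, define the slack matrix and the cone

$$S_i(Z,\tau):=\rho E+\tau G-B_i^TXB_i,\qquad\mathcal C_i:=\{Z:S_i(Z,\tau)\succeq0\text{ for some }\tau\}.$$

The map $S_i$ is linear in $(Z,\tau)$. If $X\succeq0$ and $S_i(Z,\tau)\succeq0$, then $0\le\tau\le\rho$ and $S_i(Z,\tau)\preceq\rho I$. By the S-lemma [20], $X\succ0$ is feasible for (P) exactly when $(1,X)\in\mathcal C_i$ for all $i$.

Multiplying all $B_i$ on the left by one invertible matrix changes $X$ by a congruence and shifts the objective by a constant. At a cost of $\tilde O(mp^\omega)$, we may therefore assume that $\sum_iB_iB_i^T=I$. Then $\|B_i\|\le1$ and $S_i((1,I/4),1/2)\succeq I/4$. Every feasible $X$ has $B_i^TXB_i\preceq I$, and hence trace at most $mp$. Thus $-p\log4\le f^*\le p\log m$. Set

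$$\kappa:=\frac{\epsilon}{6p},\qquad\mu:=\frac\kappa{16},\qquad\bar R:=4mp^2,\qquad\ell:=\Big\lceil\log\frac{2\bar R}\mu\Big\rceil.$$

Let $X^*$ be optimal, with multipliers $\tau_i^*$. Put $X^\circ:=(1-\kappa)X^*+\kappa I/4$ and $\tau_i^\circ:=(1-\kappa)\tau_i^*+\kappa/2$. Let $\mathcal B$ be the Frobenius ball of radius $\mu$ about $X^\circ$. It lies in the cube $\mathcal Q:=[-2mp,2mp]^d$, whose diameter is at most $\bar R$. For $Y\in\mathcal B$ and $|\tau-\tau_i^\circ|\le\mu$,

$$S_i((1,Y),\tau)\succeq2\mu I,\qquad\log\det Y\ge f^*-2p\kappa.\tag{4}$$

A *cut at $Y$* is a matrix $g\ne0$ with $g\bullet(Y'-Y)\le0$ for all $Y'\in\mathcal B$.

### 2.2. Elimination of the multipliers

An *oracle* for a convex function $F$ returns the value and a subgradient at a point $u\in\operatorname{dom}F$. At any other point $u$, it returns $g\ne0$ with $g^T(u'-u)\le0$ on $\operatorname{dom}F$.

**Lemma 2.3.** *Let $F(y,\tau)$ be convex, with domain in $\mathbb R^d\times(0,1)$. Suppose that $\mathcal B'\times[\tau^\circ-\varrho,\tau^\circ+\varrho]$ lies in the interior of the domain. Given $y$ and $\varrho$, we can find one of the following with $O(\log(1/\varrho))$ oracle calls:*

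(a) *$g\ne0$ such that $g^T(y'-y)<0$ for all $y'\in\mathcal B'$;*

(b) *$\hat\tau$ and $g$ such that $F(y,\hat\tau)+g^T(y'-y)\le\max_{|\tau-\tau^\circ|\le\varrho}F(y',\tau)$ for all $y'\in\mathcal B'$.*

*Proof.* At $\tau=0$ and $\tau=1$, the vectors $(0,-1)$ and $(0,1)$ are valid answers. Bisect on the sign of the last coordinate of the answer. This gives $\tau'\le\tau''\le\tau'+\varrho$, with answers $g',g''$ and weights $\lambda',\lambda''>0$ such that $\lambda'g'+\lambda''g''=(g,0)$. (If a last coordinate vanishes, use that answer for both endpoints.)

For $y'\in\mathcal B'$, put $u':=(y',\tau^\circ)$ and $u'':=(y',\tau^\circ+\tau''-\tau')$. Then

$$g^T(y'-y)=\lambda'\langle g',u'-(y,\tau')\rangle+\lambda''\langle g'',u''-(y,\tau'')\rangle.$$

If both endpoints are outside the domain, both terms are negative, and (a) holds. Otherwise, scale the weights so that those of the subgradients sum to one. The endpoint with the smaller value then satisfies (b). ∎

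Apply the lemma to the indicator function of $\{(Y,\tau):0<\tau<1,\ S_i((1,Y),\tau)\succ0\}$. By (4), in $\tilde O(p^\omega)$ operations we either confirm that $(1,Y)\in\mathcal C_i$ or obtain a cut at $Y$. We call this *separating $Y$ by $i$*.

**Proposition 2.4.** *Let $F(y,\tau)=F_0(y)+\sum_{a=1}^rF_a(y,\tau_a)$ have convex summands, with $\operatorname{dom}F_0\subseteq\mathcal Q$ and $\operatorname{dom}F_a\subseteq\mathbb R^d\times(0,1)$. Suppose that $F\le\inf F+\Delta$ on a product of a ball and $r$ intervals, all of radius $\varrho$, that lies in the interior of $\operatorname{dom}F$. If $1/\varrho$, $\Delta$, and $1/\zeta$ are at most $e^{O(\ell)}$, a $\zeta$-minimizer can be found with an expected $\tilde O(d)$ calls to each oracle and $\tilde O(d^3+rd^2)$ further operations.*

*Proof.* Assume $\Delta\ge\zeta$. Shrink the product by the factor $\zeta/(2\Delta)$ towards a $\zeta/2$-minimizer. On the new product, $F\le\inf F+\zeta$. Run Theorem 2.1 with the new radius. At a query $y$, call the oracle of $F_0$ and apply Lemma 2.3 to each $F_a$.

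If $F_0(y)=\infty$ or case (a) occurs, return the resulting vector. Otherwise, record $(y,\hat\tau)$ and return the sum $g$ of the subgradient of $F_0$ and the vectors in (b), stopping if $g=0$. On the new ball,
$$F(y,\hat\tau)+g^T(y'-y)\le\inf F+\zeta.$$
If no recorded point were a $\zeta$-minimizer, all the half-spaces would contain this ball. This contradicts Theorem 2.1. ∎

Taking $F_0=-\log\det$ on $\mathcal Q$ and the $m$ indicator functions above gives the standard bound.

**Corollary 2.5.** *A $(1+\epsilon)$-approximation can be computed in an expected $\tilde O(mn^{\omega+2}+n^6)$ operations.*

## 3. Incremental containment tests

### 3.1. Rounds and schedules

Let $\bar N:=C_0p^2\ell^2$, where $C_0$ is a large integer fixed in section 4. Put

$$\theta:=p^{-2},\qquad\nu:=1/\bar N,\qquad h:=\nu/100,\qquad\mathcal T:=h\mathbb Z\cap[0,2/\kappa].$$

A pair $Z$ *passes test $i$* if $S_i(Z,\tau)\succ0$ for some $\tau\in\mathcal T$. If $v^TS_i(Z,\tau)v\le0$ with $v\neq0$, the sign of $v^TGv$ excludes a half-line of multipliers. Bisection therefore decides the test, and finds the smallest and largest such $\tau$, in $\tilde O(p^\omega)$ operations.

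Our algorithms start from $\rho_0:=1$ and $X_0:=I/4$, and they maintain $Z_t:=(\rho_t+t\nu,X_t)$. They perform the following round as long as $\rho_t<1/\kappa$ and $t<\bar N$. Here $L:=\lceil\log_2((1+\bar R)/(\kappa\nu))\rceil=O(\ell)$.

> **Algorithm 3.1** (round $t$).
>
> Require: A direction $Y_t\in\mathcal Q$ with $Y_t\succ0$.
>
> 1. $\bar s_t\leftarrow\theta\rho_t/(1-\theta)$.
> 2. For $s=2^{-L}\bar s_t,\,2^{1-L}\bar s_t,\dots,\bar s_t$, check whether $Z_t+s(1,Y_t)+(\nu,0)$ passes all $m$ tests. At the first failure, report the least failing index and leave the loop.
> 3. Let $s_t$ be the last $s$ that passed, or $0$ if none did.
> 4. $\rho_{t+1}\leftarrow\rho_t+s_t$ and $X_{t+1}\leftarrow X_t+s_tY_t$.

A round is *full* if $s_t=\bar s_t$. It then multiplies $\rho_t$ by at least $e^\theta$, so there are at most $p^2\ell$ full rounds. The first component of every tested pair is at most $2/\kappa$.

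**Lemma 3.1.** *Every $Z_t$ passes all tests. If round $t$ reports $i$, then $(1,Y_t)\notin\mathcal C_i$. If $\rho_N\ge1/\kappa$ and $\log\det Y_t\ge f$ for all $t<N$, then $X_N/(\rho_N+1)$ is feasible for* (P) *with value at least $f-3p\kappa$.*

*Proof.* For $0<\sigma<\nu$ we have $S_i((\nu,0),\sigma)\succ0$. Hence, for the pairs that occur,

$$Z\in\mathcal C_i\ \Longrightarrow\ Z+(\nu,0)\text{ passes test }i.\tag{5}$$

The first claim follows by induction, and the second holds because $\mathcal C_i$ is a convex cone. Feasibility follows from $N\nu\le1$. Finally, $X_N\succeq\sum_ts_tY_t$ and $\sum_ts_t=\rho_N-1$. By concavity, the value is at least $f+p\log\frac{1-\kappa}{1+\kappa}\ge f-3p\kappa$. ∎

Consider any increments $D_0,\dots,D_{N-1}$, with $N\le\bar N$. A *schedule* for $i$ is a sequence of multipliers $\tau_0=1/2,\tau_1,\dots,\tau_N$ for which the matrices $S_t:=S_i(Z_0+\sum_{u<t}D_u,\tau_t)$ satisfy $S_0\preceq S_1\preceq\cdots\preceq S_N$. Its *energy* is $\sum_te_{i,t}$, where

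$$e_{i,t}:=\min\{1,\|S_{t+1}-S_t\|_{S_t}^2\}.$$

A *grid schedule* has all its multipliers in $h\mathbb Z$. Schedules are used only in the analysis.

**Lemma 3.2.** *Let $D'_t-D_t=(\nu_t,\Delta_t)$, with $\nu/3\le\nu_t\le\nu$ and $\|\Delta_t\|\le\nu/10$. A schedule of energy $\psi$ for $(D_t)$ yields a grid schedule of energy at most $2\psi+32/p$ for $(D'_t)$.*

*Proof.* Add $\nu_t/2$ to each increment of the multiplier, and round to $h\mathbb Z$. Since $S_i((\nu_t,0),\nu_t/2)=(\nu_t/2)I$, each increment of the slack matrix grows by a matrix between $0$ and $\nu I$. The new slack matrices dominate the old ones, which dominate $I/4$. Hence each new $e_{i,t}$ is at most twice the old one plus $32p\nu^2$. Finally, $32p\nu^2\bar N\le32/p$. ∎

### 3.2. Chains of sketches

For a symmetric matrix $M$, define

$$|M|_q:=\max\{0,\,-\lambda_{\min}(M),\,\lambda_{q+1}(M)\},$$

omitting the last entry if $M$ has order at most $q$. Thus $|M|_q\le a$ means that $M$ is within spectral distance $a$ of a positive semidefinite matrix of rank at most $q$.

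**Lemma 3.3.** *Fix a symmetric $M$, a vector $w$, and $q$ with $q+1\le k/100$. Let $\Pi$ be a sketch with $k$ columns, $\tilde M:=\Pi^TM\Pi$, and $a:=|\tilde M|_q$. Except with probability $O(e^{-ck})$, the following hold:*

(i) *$|M|_q\le8a$;*

(ii) *if $a\le1/100$, then $w^T\Pi(I+\tilde M)^{-1}\Pi^Tw$ is within a factor $9$ of $w^T(I+M)^{-1}w$.*

*Proof.* Take $u\le q+1$ orthonormal eigenvectors of $M$ as the columns of $O$, and let $\Sigma$ be the diagonal matrix of their eigenvalues. Then

$$\tilde M=\Gamma^T\Sigma\Gamma+B,\qquad\Gamma:=O^T\Pi,\qquad B:=\Pi^T(M-O\Sigma O^T)\Pi,$$

and $\Gamma$ is independent of $B$. At most $q+u$ eigenvalues of $B$ exceed $a$ in modulus. Let $\mathcal W$ be spanned by eigenvectors of $B$ for its $\lceil k/2\rceil$ eigenvalues of least modulus. Then $B$ has norm at most $a$ on $\mathcal W$. Except with probability $O(e^{-ck})$, all $u$ singular values of $\Gamma|_{\mathcal W}$ are at least $1/2$.

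(i) If $\lambda:=\lambda_{q+1}(M)>0$, take the top $q+1$ eigenvectors. Then $x^T\tilde Mx\ge(\lambda/4-a)\|x\|^2$ on a subspace of $\mathcal W$ of dimension $q+1$. Hence $\lambda\le8a$. The bottom eigenvector gives $\lambda_{\min}(M)\ge-8a$ in the same way.

(ii) Now take the eigenvectors of the largest positive eigenvalues, at most $q$ of them, and let $P:=O\Sigma O^T$. By (i), $\|M-P\|\le8a$.

We claim that $B\succeq-3aI$. This is clear if $P=0$ or $\lambda_{\min}(B)\ge-a$. Otherwise, a unit bottom eigenvector $x$ of $B$ is orthogonal to $\mathcal W$. By independence, $\|\Gamma x\|\le1/2$ except with probability $O(e^{-ck})$. Choose $z\in\mathcal W$ with $\Gamma z=-\Gamma x$ and $\|z\|\le1$. Then

$$-2a\le(x+z)^T\tilde M(x+z)=\lambda_{\min}(B)+z^TBz\le\lambda_{\min}(B)+a,$$

which proves the claim. Therefore $I+\tilde M\succeq(1-3a)(I+\Pi^TP\Pi)$.

Put $y:=(I+P)^{-1}w$, so that $w=y+Py$. The Cauchy–Schwarz inequality and (3) give

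$$w^T\Pi(I+\Pi^TP\Pi)^{-1}\Pi^Tw\le\|\Pi^Ty\|^2+y^TPy\le2w^T(I+P)^{-1}w.$$

As $I+M\preceq(1+8a)(I+P)$, the upper bound follows.

For the lower bound, we may assume that $I+M\succ0$ and $w^T(I+M)^{-1}w=1$. Then $M':=M-ww^T$ has the eigenvalue $-1$. Applying (i) to $M'$ gives $|\Pi^TM'\Pi|_q\ge1/8$. Since $\Pi^TM'\Pi\preceq\tilde M$, this forces $\lambda_{\min}(\Pi^TM'\Pi)\le-1/8$. If $\chi:=w^T\Pi(I+\tilde M)^{-1}\Pi^Tw\le1$, then

$$I+\Pi^TM'\Pi\succeq(1-\chi)(I+\tilde M)\succeq0.99(1-\chi)I.$$

Hence $\chi\ge1/9$. ∎

Let $k$ be a sufficiently large constant multiple of $\ell$. For $1\le j\le J$, put

$$k_0:=p,\qquad k_j:=\lceil p^{1-j/J}\rceil k,\qquad q_j:=\lfloor k_j/(200J)\rfloor,\qquad\gamma:=10^{-J-3}.$$

Let $\Pi_j$ be independent $k_{j-1}\times k_j$ sketches. A *chain* for index $i$ consists of *anchors*

$$A_j=S_i(Z_{t_j},\tau_j),\qquad 1\le j\le J+1,$$

with $t_1\le\dots\le t_{J+1}$, $\tau_j\in\mathcal T$, and $A_1\succ0$. Define

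$$U_j:=W_j\Pi_j,\qquad M_j:=U_j^T(A_{j+1}-A_j)U_j,\qquad W_{j+1}:=U_jR_j.$$

Here $W_1$ and $R_j$ come from Cholesky factorization and satisfy $W_1^TA_1W_1=I$ and $R_j^T(I+M_j)R_j=I$. The chain is *admissible* if $|M_j|_{q_j}\le\gamma$ for all $j$. The last matrix $W_{J+1}$ has only $k$ columns, yet it represents $A_{J+1}^{-1}$.

**Lemma 3.4.** *Fix the anchors and a vector $w$. Except with probability $O(e^{-ck})$, if the chain is admissible, then for every $j$ we have $A_j\succeq A_1/2$, and $\|W_j^Tw\|^2$ is within a factor $9^J$ of $w^TA_j^{-1}w$. Moreover, $\|U_j^Tw\|^2\le2\cdot9^Jw^TA_j^{-1}w$ for $j\le J$.*

*Proof.* The last assertion follows from the others and (3). We treat the last anchor $S:=A_{J+1}$. For the others, truncate the chain.

Let $N_j:=W_j^T(S-A_j)W_j$ and $\tilde N_j:=\Pi_j^TN_j\Pi_j$. Then $N_{J+1}=0$ and

$$I+N_{j+1}=R_j^T(I+\tilde N_j)R_j.$$

Put $q'_j:=q_j+\dots+q_J\le k_j/200$. Conditionally on $\Pi_1,\dots,\Pi_{j-1}$, apply Lemma 3.3 to $N_j$, $W_j^Tw$, and $q_j'$, whenever $W_j$ is defined.

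Suppose $|N_{j+1}|_{q'_{j+1}}\le a\le1$. Then $I+\tilde N_j$ lies above $(1-a)(I+M_j)$. It lies below $(1+a)(I+M_j)$ plus a positive semidefinite matrix of rank at most $q'_{j+1}$. Hence $|\tilde N_j|_{q'_j}\le a+2\gamma$, and so $|N_j|_{q'_j}\le8(a+2\gamma)$. By backward induction, all these quantities are at most $3\cdot8^J\gamma<1/100$. In particular, $W_1^TSW_1=I+N_1\succeq I/2$.

Let $\chi_j:=w^TW_j(I+N_j)^{-1}W_j^Tw$. Then $\chi_1=w^TS^{-1}w$ and $\chi_{J+1}=\|W_{J+1}^Tw\|^2$. Also $\chi_{j+1}=w^TU_j(I+\tilde N_j)^{-1}U_j^Tw$, which is within a factor $9$ of $\chi_j$ by Lemma 3.3(ii). ∎

Each index will have two chains, built from two independent families of sketches. All indices share these two families. Let $A,A'$ be the last anchors of the two chains, and let $W,W'$ be their last matrices. For a pair $D$, let $\Lambda_i(D)\in\mathbb R^{k\times k}$ be the component of $W^TS_i(D,0)W'$ orthogonal to $W^TGW'$. The map $\Lambda_i$ is linear. Its Frobenius norm, written $\|\Lambda_i(D)\|$, equals $\min_\sigma\|W^TS_i(D,\sigma)W'\|_F$.

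**Lemma 3.5.** *Let $c_1:=9^{-J}/2$. Fix $D$ and the anchors of both chains. Except with probability $O((p+k)e^{-ck})$, if both chains are admissible, then $\|\Lambda_i(D)\|$ is within a factor $1/c_1$ of*

$$\min_\sigma\|A^{-1/2}S_i(D,\sigma)A'^{-1/2}\|_F.$$

*Proof.* Fix a symmetric $F$. Apply Lemma 3.4 to the first chain and the columns of $FW'$. Then apply it to the second chain and the columns of $FA^{-1/2}$. It follows that $\|W^TFW'\|_F$ is within a factor $9^J$ of $\|A^{-1/2}FA'^{-1/2}\|_F$.

Use this for a $9^{-2J}/4$-net of the unit sphere of the latter norm in the span of $S_i(D,0)$ and $G$. The net has constant size. By the triangle inequality, the ratio of the two norms is at most $2\cdot9^J$ on the whole span, and hence at least $9^{-J}/2$. ∎

### 3.3. Screening

We maintain two admissible chains and a counter for each index, using two operations at a time $t$.

*Rebuilding $i$.* Find the smallest and largest multipliers with which $Z_t$ passes test $i$. Let $\tau\in\mathcal T$ be nearest to their midpoint. Set all anchors of both chains to $S_i(Z_t,\tau)$, and set the counter to zero.

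*Refreshing $i$.* For each chain, make the following attempt for $j=J,J-1,\dots,1$. Find by bisection the smallest $\tau\in\mathcal T$ with

$$M(\tau):=U_j^T(S_i(Z_t,\tau)-A_j)U_j\succ-\gamma I.$$

If it exists and $|M(\tau)|_{q_j}\le\gamma$, set $A_{j+1},\dots,A_{J+1}$ to $S_i(Z_t,\tau)$, and finish with this chain. Otherwise there is a *failure at level $j$*, and we add $k_{j-1}$ to the counter. If the counter reaches $p$, we rebuild $i$ and finish.

Partition the indices into $\lceil m/p\rceil$ *groups* of size at most $p$, and make the groups the leaves of a balanced binary tree. Identify each node with the set $\mathcal G$ of indices below it, and put $\Lambda_{\mathcal G}:=(\Lambda_i)_{i\in\mathcal G}$. Each node stores the linear map

$$\Phi_{\mathcal G}:=\sum_{i\in\mathcal G}\Xi_i^T\Lambda_i,$$

where the $\Xi_i$ are independent $k^2\times k$ sketches. These maps are updated whenever a chain changes. Let $\vartheta_0:=1/(C\ell)\le c_1/2$, with $C$ large.

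> **Algorithm 3.2** (screened implementation of Algorithm 3.1).
>
> Initially, rebuild every index at time $0$.
>
> *Select*$(D)$:
> 1. Draw $\vartheta$ uniformly from $(0,\vartheta_0)$.
> 2. Descend from the root through the nodes with $\|\Phi_{\mathcal G}(D)\|\ge\vartheta/2$.
> 3. Select each group reached in this way that has $\|\Lambda_{\mathcal G}(D)\|\ge\vartheta$.
> 4. In each selected group, draw a *suspect* $i$ with probability proportional to $\|\Lambda_i(D)\|^2$.
>
> To check a step $D=s(1,Y_t)$ in round $t$:
> 1. Call *Select*$(D)$. In each selected group, rebuild the suspect and refresh the other members at time $t$.
> 2. For each member of a selected group that now has $\|\Lambda_i(D)\|>c_1$, run test $i$ on $Z_t+D+(\nu,0)$, and rebuild $i$ at time $t$.
> 3. Regard all other tests as passed.
>
> At the end of round $t$, call *Select*$(Z_{t+1}-Z_t)$. In each selected group, rebuild the suspect and refresh the other members at time $t+1$.

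We record the costs. For each chain we store $U_j$, $B_iU_j$, $U_j^TA_jU_j$, and the last matrix $W$ together with $B_iW$. A rebuild costs $\tilde O(p^\omega)$.

An attempt at level $j$ needs the product $X_t(B_iU_j)$. The factor $X_t$ is common to all indices, so we form these products for a whole group at once, level by level. This costs $\tilde O(p^\omega)$ per group plus $\tilde O(k_jp^{\omega-1})$ per attempt. The rest of the attempt, including the update of the stored matrices, involves only matrices with $k_j$ or fewer columns. It also costs $\tilde O(k_jp^{\omega-1})$.

In the same way, evaluating $\Lambda_{\mathcal G}$ on a group costs $\tilde O(p^\omega)$. So does forming $\Phi_{\mathcal G}$ for a group, since each coordinate is given by a sum of at most $p$ factored matrices of rank at most $k$. Evaluating any $\Phi_{\mathcal G}$, or adding those of two children, costs $\tilde O(p^2)$.

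For the analysis, fix the directions $Y_0,\dots,Y_{N-1}$, and with them the true outcomes of Algorithm 3.1. The *reference process* is Algorithm 3.2 with two changes: it is told the true outcomes, and it selects exactly the groups with $\|\Lambda_{\mathcal G}(D)\|\ge\vartheta$. It does not depend on the $\Xi_i$.

Call $i$ *regular* if we are given a grid schedule for it with respect to the increments $Z_{t+1}-Z_t$. Write $\tau^*_t$ and $S^*_t$ for its multipliers and slack matrices. Then $I/4\preceq S_t^*\preceq(2/\kappa)I$. For $u<t$, simultaneous diagonalization gives

$$S_t^*-S_u^*=\sum_{l=1}^pw_lw_l^T,\tag{6}$$

where the numbers $w_l^T(S_u^*)^{-1}w_l$ are the eigenvalues of $(S_u^*)^{-1}(S_t^*-S_u^*)$.

There are only $e^{O(\ell)}$ choices of an index and of the anchors of its chains. By the choice of $k$, with probability at least $0.99$ the following hold simultaneously for all these choices:

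- Lemma 3.4 holds for all the vectors $w_l$ in (6).
- Lemma 3.5 holds for every argument $D$ of *Select*, and for every $Z_t+D-Z_u$ with $u\le t$ and $D$ a step checked in round $t$.

We condition on this event. Because it covers all possible anchors, it does not matter that the algorithm chooses them adaptively.

**Lemma 3.6.** *With probability at least $0.98$, Algorithm 3.2 coincides with the reference process, and it descends only through nodes with $\|\Lambda_{\mathcal G}(D)\|\ge\vartheta/4$.*

*Proof.* By (3), with probability at least $0.99$, $\|\Phi_{\mathcal G}(D)\|$ is within a factor $2$ of $\|\Lambda_{\mathcal G}(D)\|$ for every node and every call of the reference process. The descent then finds exactly the groups that the reference process selects, and it has the stated property.

The map $\Lambda_{\mathcal G}$ of a group stays fixed between selections of that group. A call with argument $D$ misses the group with probability at most $\exp(-\|\Lambda_{\mathcal G}(D)\|/\vartheta_0)$. Thus the sum of $\|\Lambda_{\mathcal G}(D)\|$ over a given run of consecutive misses exceeds $c_1/2$ with probability at most $e^{-c_1/(2\vartheta_0)}$. By a union bound over groups and starting calls, with probability at least $0.99$ this never happens.

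Suppose that test $i$ is skipped for a step $D$ in round $t$, and let $u$ be the time of the last anchors $A,A'$ of $i$. Then $\|\Lambda_i(Z_t+D-Z_u)\|\le c_1$. Indeed, either the group was just selected, so that $u=t$, or both $D$ and the increments since time $u$ were missed.

By Lemma 3.5, some $F=S_i(Z_t+D-Z_u,\sigma)$ satisfies $\|A^{-1/2}FA'^{-1/2}\|\le1$. Hence

$$|x^TFx|\le\sqrt{x^TAx\cdot x^TA'x}\quad\text{for all }x,$$

and $F+(A+A')/2\succeq0$. This is a slack matrix of $Z_t+D$, so the skipped test is passed by (5). ∎

For regular $i$, let $\mathcal I_t:=\{\tau:S_i(Z_t,\tau)\succeq0\}$. This interval contains $\tau_t^*\pm1/4$, and its interior points give positive definite matrices. Also $\mathcal I_{t+1}$ contains a translate of $\mathcal I_t$. So the length $|\mathcal I_t|$ is nondecreasing and lies in $[1/2,2/\kappa]$.

Call $i$ *worn* at time $t$ if $|\mathcal I_t|>2|\mathcal I_{t_1}|$, where $t_1$ is the time of its last rebuild. A regular index can be rebuilt while worn only $O(\ell)$ times.

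**Lemma 3.7.** *Let $i$ be regular.*

(i) *If $i$ is not worn, every anchor satisfies $S^*_{t_j}\preceq13A_j$.*

(ii) *The attempts of $i$ at levels below $J$, and the rebuilds caused by its counter, cost $\tilde O(p^{\omega+\eta})$ beyond a constant multiple of the cost of its other rebuilds.*

*Proof.* (i) The multiplier of $A_1$ is within $h$ of the midpoint of $\mathcal I_{t_1}$. Hence $A_1\pm\frac13|\mathcal I_{t_1}|G\succeq0$. By Lemma 3.4, $A_j\pm\frac16|\mathcal I_{t_1}|G\succeq0$. Now $S_{t_j}^*=A_j+\sigma G$ with $|\sigma|\le|\mathcal I_{t_j}|\le2|\mathcal I_{t_1}|$. Therefore $S_{t_j}^*\preceq13A_j$.

(ii) Consider an attempt at level $j$ and time $t$, while $i$ is not worn. Put

$$P:=S_t^*-S_{t_j}^*,\qquad\Delta:=\log\det S_t^*-\log\det S^*_{t_j},\qquad\hat\tau:=\tau_j+\tau_t^*-\tau_{t_j}^*.$$

Since $S_i(Z_t,\hat\tau)=A_j+P\succ0$, we have $\hat\tau\in\mathcal T$ and $M(\hat\tau)=U_j^TPU_j\succeq0$.

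Decompose $P$ as in (6), with eigenvalues $\lambda_l$, so that $\Delta=\sum_l\log(1+\lambda_l)$. At most $2\Delta$ of the $\lambda_l$ exceed one, and the others sum to at most $2\Delta$. By (i) and Lemma 3.4, $\|U_j^Tw_l\|^2\le C\lambda_l$. Hence $M(\hat\tau)$ has $O(\Delta)$ eigenvalues above $\gamma$.

The attempt finds some $\tau\le\hat\tau$. As $G$ has only one negative eigenvalue, $M(\tau)$ has at most one more eigenvalue above $\gamma$ than $M(\hat\tau)$. A failure therefore implies $\Delta\ge ck_j$.

After a failure at level $j$, the anchor $A_j$ moves to time $t$. The intervals $[t_j,t]$ of successive failures in one chain thus do not overlap. Since $\log\det S_t^*$ grows by $O(p\ell)$ in all, there are $O(p\ell/k_j)$ such failures. Over all levels, they add $O(p^{1+\eta}\ell)$ to the counter, because $k_{j-1}\le2p^\eta k_j$. So the counter causes $O(p^\eta\ell)$ rebuilds while $i$ is not worn, and $O(\ell)$ rebuilds while it is worn.

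Finally, an attempt at level $j<J$ follows a failure that added $k_j$ to the counter and left it below $p$. Between two rebuilds, these attempts cost $\tilde O(p^\omega)$. ∎

**Theorem 3.8.** *Let $m\ge p$, and fix the directions $Y_0,\dots,Y_{N-1}$, with $N\le\bar N$. Suppose that all but $\bar m$ indices have grid schedules, of total energy at most $\Psi$. With probability at least $0.9$, Algorithm 3.2, given the directions one at a time, reproduces Algorithm 3.1 in*

$$\tilde O\Big(p^\omega\big[mp^\eta+p^2(\bar m+1)+\Psi+\sqrt{pm\Psi}\,\big]\Big)$$

*operations.*

*Proof.* We bound expectations in the reference process. There are $\tilde O(p^2)$ calls to *Select*. The irregular indices, and the selections of the groups containing them, therefore cost $\tilde O(p^{\omega+2}\bar m)$.

For regular $i$, put $\bar e_{i,t}:=e_{i,t}+p\nu^2$. These numbers sum to at most $\Psi+m/p$. For a group of regular indices, put $v_{\mathcal G,t}:=(\sum_{i\in\mathcal G}\bar e_{i,t})^{1/2}$. By the Cauchy–Schwarz inequality,

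$$\sum_{\mathcal G,t}v_{\mathcal G,t}=\tilde O(m+\sqrt{pm\Psi}).\tag{7}$$

Every argument of *Select* in round $t$ has the form $D=a(Z_{t+1}-Z_t)+D'$, with $0\le a\le2$ and $\|S_i(D',0)\|\le2\nu$. This is because either $s\le2s_t$, or $s_t=0$ and $s=2^{-L}\bar s_t$.

Let $i$ be regular and not worn, with last anchors at time $u$. Suppose that $\sum_{u\le t'<t}\sqrt{e_{i,t'}}\le1/2$ and $e_{i,t}<1$. Then $S_t^*\preceq2S_u^*$, and Lemma 3.7(i) gives $S_t^*\preceq26A$ and $S_t^*\preceq26A'$. By Lemma 3.5,

$$\|\Lambda_i(D)\|^2\le C\min_\sigma\|S_i(D,\sigma)\|^2_{S_t^*}\le C'\bar e_{i,t}.\tag{8}$$

*Selections.* Consider a call in round $t$ and a group of regular indices last refreshed at time $u$. Before $\vartheta$ is drawn, the group is in one of three cases.

1. We have $\sum_{t'=u}^tv_{\mathcal G,t'}\ge1/2$. Each round lies in the interval $[u,t]$ of at most $L+3$ selections of this group. Hence the number of selections of this kind is $O(\ell)$ times (7).
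2. Case 1 fails, and worn members carry at least half of $\|\Lambda_{\mathcal G}(D)\|^2$. A selection then rebuilds a worn index with probability at least $1/2$. The expected number of these selections is $O(m\ell)$.
3. Both cases fail. Then (8) gives $\|\Lambda_{\mathcal G}(D)\|\le Cv_{\mathcal G,t}$, so the group is selected with probability $O(\ell v_{\mathcal G,t})$. The expected number of these selections is $O(\ell^2)$ times (7).

Apart from the costs covered by Lemma 3.7(ii) and the tests, each selection costs $\tilde O(p^\omega)$.

*The descent.* A node has $\|\Lambda_{\mathcal G}(D)\|\ge\vartheta/4$ with probability $\min\{1,4\|\Lambda_{\mathcal G}(D)\|/\vartheta_0\}$. This is at most four times the expected number of groups selected below it. So the expected number of these nodes is $O(\ell)$ times the expected number of selections. Each costs $\tilde O(p^\omega)$, and the root costs $\tilde O(p^2)$ per call.

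*Tests.* A regular index that is tested has just been refreshed or rebuilt, so that $u=t$. If it is worn, it is rebuilt, and this happens $O(\ell)$ times per index. Otherwise (8) implies $\bar e_{i,t}\ge c$. The number of tests of regular indices is therefore $\tilde O(m+\Psi)$.

Add the initialization and the costs in Lemma 3.7(ii). Lemma 3.6 and Markov's inequality complete the proof. ∎

## 4. A cutting plane algorithm

We now choose the directions so that $\bar m$ and $\Psi$ are small. The algorithm is given a level $f$. We call $f$ *attainable* if $f\le f^*-2p\kappa$.

The algorithm keeps a polytope $\{Y:a_j\bullet Y\le b_j\}$, with $\|a_j\|_F=1$, which consists of the cube $\mathcal Q$ and the cuts found so far. On its interior, write $\pi_j(Y):=b_j-a_j\bullet Y$. Regarding the $a_j$ as vectors, define

$$H(Y):=\sum_j\frac{a_ja_j^T}{\pi_j(Y)^2},\qquad V(Y):=\frac12\log\det(\bar R^2H(Y))+\alpha\sum_j\log\frac{\bar R}{\pi_j(Y)},$$

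where $\alpha:=(32\ell)^{-2}$. We have $V\ge0$, since $\pi_j\le\bar R$ and the faces of the cube are present.

Draw $r:=\lceil p\sqrt m\rceil$ indices $i_1,\dots,i_r$ independently and uniformly. For $z=(Y,\tau_1,\dots,\tau_r)$, put

$$S_a(z):=S_{i_a}((1,Y),\tau_a),\qquad\phi(z):=-\frac1r\sum_{a=1}^r\log\det S_a(z),$$

$$\mathcal D:=\{z:\ Y\succ0,\ \log\det Y\ge f,\ S_a(z)\succ0\text{ for all }a\}.$$

Whenever $Y\succ0$ and all $S_a(z)\succ0$, we have $S_a(z)\preceq I$ and $\phi(z)\ge0$. Let $V_t$ be the barrier at the start of round $t$. For $z\in\mathcal D$, define

$$F_t(z):=V_t(Y)+\frac p\theta\Big[\phi\big((1-\theta)x_t+\theta z\big)-(1-\theta)\phi(x_t)\Big].$$

Set $F_t:=+\infty$ elsewhere, and let $\zeta:=(\kappa/(10^5\ell))^2$.

> **Algorithm 4.1** (search at level $f$).
>
> 1. Draw the sample. Set $x_0\leftarrow(I/4,1/2,\dots,1/2)$ and $t\leftarrow0$.
> 2. While $\rho_t<1/\kappa$:
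>    - (a) Compute a $\zeta$-minimizer $z_t$ of $F_t$ by Proposition 2.4. Let $Y_t$ be its matrix component.
>    - (b) Perform round $t$ with direction $Y_t$.
>    - (c) $x_{t+1}\leftarrow(\rho_tx_t+s_tz_t)/\rho_{t+1}$.
>    - (d) If an index $i$ was reported, separate $Y_t$ by $i$ and add the cut to the polytope.
>    - (e) $t\leftarrow t+1$.
> 3. Output $X_t/(\rho_t+1)$.

Step (d) does produce a cut, by Lemma 3.1. We first analyze the algorithm with the true outcomes of the rounds. The next lemma shows that a cut makes progress even when an arbitrary convex function is added to $V$.

**Lemma 4.1.** *The function $V$ is convex. Let $\Omega$ be convex on a convex set, and let $z=(Y,\tau)$ be a $\zeta'$-minimizer of $V+\Omega$ on that set. Let $V^+$ be the barrier after adding a constraint whose boundary passes through $Y$. Then, for every $z'=(Y',\tau')$ in the set,*

$$V^+(Y')+\Omega(z')\ge V(Y)+\Omega(z)+\sqrt\alpha/4-2\zeta'.$$

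*Proof.* For interior points $Y\ne Y'$, let $\bar Y$ be their midpoint. Write $\pi_j(Y')=(1+\xi_j)\pi_j(\bar Y)$, so that $\pi_j(Y)=(1-\xi_j)\pi_j(\bar Y)$. Put

$$\lambda^2:=\sum_j\xi_j^2,\qquad\sigma_j:=a_j^TH(\bar Y)^{-1}a_j/\pi_j(\bar Y)^2.$$

The Cauchy–Schwarz inequality gives $\sigma_j\ge\xi_j^2/\lambda^2$.

By the Cauchy–Binet formula, $\det H(Y')/\det H(\bar Y)$ is the expectation of $\prod_{j\in\mathcal J}(1+\xi_j)^{-2}$ for a random set $\mathcal J$ that contains $j$ with probability $\sigma_j$. Apply Jensen's inequality to this expression and to the analogous one for $Y$. We obtain

$$V(Y)+V(Y')-2V(\bar Y)\ge-\sum_j(\sigma_j+\alpha)\log(1-\xi_j^2)\ge\sum_j(\sigma_j+\alpha)\xi_j^2.$$

This proves convexity. Comparing $z$ with the midpoint of $z$ and $z'$ also gives

$$V(Y')+\Omega(z')\ge V(Y)+\Omega(z)-2\zeta'+\sum_j(\sigma_j+\alpha)\xi_j^2.$$

Suppose that some $|\xi_j|>1/2$. The sum is then at least $1/(16\lambda^2)+\alpha\lambda^2\ge\sqrt\alpha/2$, and we are done because $V^+\ge V$.

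Otherwise, $(Y'-Y)^TH(Y')(Y'-Y)\le16\lambda^2$. The slack at $Y'$ of the new constraint, with normal $a$, is thus at most $4\lambda(a^TH(Y')^{-1}a)^{1/2}$. Hence

$$V^+(Y')-V(Y')\ge\tfrac12\log\big(1+1/(16\lambda^2)\big).$$

If $16\lambda^2\le1$, this exceeds $\sqrt\alpha/4$. If not, it is at least $1/(64\lambda^2)$, and $1/(64\lambda^2)+\alpha\lambda^2\ge\sqrt\alpha/4$. ∎

Let $\Delta_\phi(x,x'):=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$.

**Lemma 4.2.** *If $f$ is attainable, Algorithm 4.1 stops after $N=O(p^2\ell^2)$ rounds, and*

$$\sum_{t<N}\Delta_\phi(x_t,x_{t+1})=O(\ell/p).$$

*The constants do not depend on $C_0$, so we can choose $C_0$ such that $N<\bar N$.*

*Proof.* Put $x':=(1-\theta)x_t+\theta z_t$ and $g:=\nabla\phi(x')$.

We have $S_a(x_t)\succeq I/(4\rho_t)$. So, for $z\in\mathcal D$, the slack matrices at $(1-\theta)x_t+\theta z$ dominate $\kappa I/8$. Along a segment in $\mathcal D$, parametrized by $[0,1]$, the term of $F_t$ involving $\phi$ therefore has second derivative at most $64p^2\theta/\kappa^2=64/\kappa^2$. Comparing $z_t$ with $z_t+u(z-z_t)$ gives

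$$-\zeta\le u\big[V_t(Y)-V_t(Y_t)+p\langle g,z-z_t\rangle\big]+32u^2/\kappa^2.$$

Take $u=\kappa\sqrt\zeta$. It follows that $z_t$ is a $\zeta'$-minimizer of $V_t+p\langle g,\cdot\rangle$ on $\mathcal D$, where $2\zeta'=66\sqrt\zeta/\kappa\le1/(1024\ell)$.

Next, bound $\phi((1-\theta)x_{t+1}+\theta z)$ from below by the tangent of $\phi$ at $x'$. This gives

$$\begin{aligned}F_{t+1}(z)-F_t(z_t)\ge{}&V_{t+1}(Y)-V_t(Y_t)+p\langle g,z-z_t\rangle\\&+\frac{p(1-\theta)}\theta\big[\phi(x_t)-\phi(x_{t+1})+\langle g,x_{t+1}-x_t\rangle\big].\end{aligned}$$

The point $x_{t+1}$ lies on the segment from $x_t$ to $x'$. Hence $\langle g-\nabla\phi(x_{t+1}),x_{t+1}-x_t\rangle\ge0$, and the bracket is at least $\Delta_\phi(x_t,x_{t+1})$. The first line on the right is at least $-2\zeta'$. If a cut was added, Lemma 4.1 improves this by $\sqrt\alpha/4=1/(128\ell)$.

Let $K_t$ be the number of cuts in the first $t$ rounds, so that $t\le K_t+p^2\ell$. The point $z^\circ:=(X^\circ,(\tau^\circ_{i_a})_a)$ lies in the domain of every $F_t$, by (4). Summing the inequalities, with $z=z^\circ$ in the last one, we obtain

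$$F_t(z^\circ)\ge F_0(z_0)+\frac{K_t}{128\ell}-\frac{K_t+p^2\ell}{1024\ell}+\frac{p(1-\theta)}\theta\sum_{u<t}\Delta_\phi(x_u,x_{u+1}).$$

The tangent of $\phi$ at $x_0$, together with $S_a(x_0)\succeq I/4$, gives $F_0(z_0)\ge-3p^2$. On the other hand, all constraints have slack at least $\mu$ at $X^\circ$. By the convexity of $\phi$,

$$F_t(z^\circ)\le V_t(X^\circ)+p\phi(z^\circ)\le d\ell+\frac d2\log(K_t+2d)+\frac{K_t+2d}{1024\ell}+p^2\ell.$$

These inequalities force $K_t=O(p^2\ell^2)$. They then give $p^3\sum_u\Delta_\phi(x_u,x_{u+1})=O(p^2\ell)$. ∎

Lemma 4.2 concerns only the sample. We now transfer it to all the ellipsoids.

**Lemma 4.3.** *Let $f$ be attainable, and put $\chi:=p^{-2}+p^4/r$. With probability at least $0.99$, the hypothesis of Theorem 3.8 holds with $\bar m=\tilde O(m\chi)$ and $\Psi=\tilde O(mp\chi)$.*

*Proof.* Let $\mathbf D$ be the sequence of increments $s_t(1,Y_t)$. For a sampled index $i_a$, the matrices $\rho_tS_a(x_t)$ are the slack matrices of a schedule for $\mathbf D$, since their increments are $s_tS_a(z_t)\succeq0$.

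Let $\lambda_l$ be the eigenvalues of $S_a(x_t)^{-1}S_a(x_{t+1})$. The term of $\Delta_\phi(x_t,x_{t+1})$ that belongs to $a$ is $1/r$ times

$$\sum_l(\log\lambda_l+1/\lambda_l-1)\ge c\min\Big\{1,\sum_l(\lambda_l-1)^2\Big\}.$$

Also $1\le\rho_{t+1}/\rho_t\le1+2\theta$. Hence the energy of this step is at most a constant times the left side, plus $O(p\theta^2)$. By Lemma 4.2, the average energy in the sample is $O(\ell^2/p)$.

Round each $s_t(1,Y_t)+(\nu/2,0)$ to the lattice with spacing $\nu/(10p)$ in every coordinate, and call the resulting sequence $\mathbf D'$. It belongs to a family of $\exp(O(\bar Np^2\ell))$ sequences that does not depend on the sample.

For a member of this family, let $\psi_i\in[0,1]$ be the minimum of $1$ and $1/p$ times the infimum of the energies of the schedules of $i$. If there is no schedule, put $\psi_i:=1$. Apply the multiplicative Chernoff bound and a union bound. With probability at least $0.99$, every member of the family satisfies

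$$\frac1m\sum_{i=1}^m\psi_i\le\frac2r\sum_{a=1}^r\psi_{i_a}+O(\bar Np^2\ell/r).$$

Lemma 3.2 applies to the passage from $\mathbf D$ to $\mathbf D'$, so the right side is $\tilde O(\chi)$ for $\mathbf D'$. Thus $\tilde O(m\chi)$ indices have $\psi_i=1$. The others have schedules for $\mathbf D'$ of total energy $\tilde O(mp\chi)$. A second application of Lemma 3.2 passes from $\mathbf D'$ to the increments $Z_{t+1}-Z_t=s_t(1,Y_t)+(\nu,0)$. ∎

**Proposition 4.4.** *Let $m\ge p^4$ and let $f$ be attainable. With probability at least $1/2$, Algorithm 4.1, with its rounds performed by Algorithm 3.2, returns a feasible matrix of value at least $f-3p\kappa$ within the bound* (1).

*Proof.* Condition on all random choices outside Algorithm 3.2. The directions generated with the true outcomes are then fixed, so Theorem 3.8 applies to them. Since $p^2\chi\ge1$, Lemma 4.3 bounds the cost of the rounds by

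$$\tilde O(mp^{\omega+\eta}+mp^{\omega+2}\chi)=\tilde O(mp^{\omega+\eta}+\sqrt m\,p^{\omega+5}).$$

For step (a), apply Proposition 2.4 to the product of radius $\mu/2$ about $z^\circ$. On this product $F_t=\tilde O(p^2)$, while $\inf F_t\ge-p^4\ell$. The oracle for a sampled index costs $\tilde O(p^\omega)$. The oracle for $V_t$ and the conditions on $Y$ costs $\tilde O(d^\omega)$, because there are $\tilde O(d)$ constraints. Over all rounds, the expected cost is

$$\tilde O\big(p^2\cdot d\,(rp^\omega+d^\omega)\big)=\tilde O(\sqrt m\,p^{\omega+5}+p^{2\omega+4}).$$

The last term is dominated because $m\ge p^4$. Markov's inequality and Lemma 3.1 finish the proof. ∎

For smaller $m$, it is cheaper to omit the sampled barrier.

**Proposition 4.5.** *Let $m\ge p$ and let $f$ be attainable. With probability at least $1/2$, a feasible matrix of value at least $f-3p\kappa$ can be computed within the bound* (2).

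*Proof.* Run Theorem 2.1 on $\mathcal Q$ with radius $\mu$, and treat each query $Y$ as follows.

1. If $Y\notin\mathcal Q$, $Y\not\succ0$, or $\log\det Y<f$, return the corresponding cut.
2. Otherwise, separate $Y$ by $r$ fresh random indices, and return a cut if one is found.
3. Otherwise, perform rounds with direction $Y$ until an index is reported, and return the cut from that index. Stop as soon as $\rho_t\ge1/\kappa$.

All the half-spaces contain $\mathcal B$, so we reach $\rho_t\ge1/\kappa$ before the method of Theorem 2.1 can stop. Each query causes at most one round that is not full. For large $C_0$, with probability at least $0.99$, the numbers of queries and rounds are both below $\bar N$.

Suppose that $(1,Y)$ lies outside more than $m\log(100\bar N)/r$ of the cones. Then $Y$ survives step 2 with probability at most $1/(100\bar N)$. So, with probability at least $0.98$, all but $\bar m=\tilde O(mp^2/r)$ indices have $(1,Y_t)\in\mathcal C_i$ for every $t$.

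These indices have grid schedules by Lemma 3.2. Any such schedule has energy $O(p\ell)$, because $e_{i,t}\le\log_2(\det S_{t+1}^*/\det S_t^*)$. Theorem 3.8, with $\Psi=O(mp\ell)$, bounds the cost of the rounds by $\tilde O(mp^{\omega+1}+\sqrt m\,p^{\omega+3})$. The samples cost $\tilde O(rp^{\omega+2})$, and Theorem 2.1 costs an expected $\tilde O(p^6)$. Markov's inequality and Lemma 3.1 apply as before. ∎

**Theorem 4.6.** *Fix $\eta>0$. Given $m$ full-dimensional ellipsoids in $\mathbb R^n$, $\epsilon\in(0,1]$, and $\beta\in(0,1/2]$, a randomized algorithm computes an ellipsoid containing $\mathcal S$ that is a $(1+\epsilon)$-approximation to $\mathrm{MVCE}(\mathcal S)$ with probability at least $1-\beta$. The number of operations is*

$$\tilde O\Big(\min\big\{mn^{\omega+\eta}+\sqrt m\,n^{\omega+5},\ \ mn^{\omega+1}+\sqrt m\,n^{\omega+3}+n^6\big\}\cdot\log(1/\beta)\Big).$$

*In particular, it is $\tilde O(mn^{\omega+\eta}\log(1/\beta))$ for $m\ge n^{10}$.*

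*Proof.* For $m\le p^4$, the bound (2) is at most a constant multiple of (1). For $m\le p^2$, the bound of Corollary 2.5 is at most a constant multiple of (2). In that case we repeat its algorithm with a time limit and keep the best feasible matrix, starting from $I/4$.

Otherwise, bisect on $f\in[-p\log4,\,p\log m]$, starting from the feasible matrix $I/4$. At each level, make $O(\log(\ell/\beta))$ independent runs of the applicable algorithm with the smaller bound in Propositions 4.4 and 4.5. Abort a run if it exceeds that bound or cannot carry out a step. Accept its output only if the final $Z_N$ passes all $m$ tests and the value is at least $f-3p\kappa$. This verification costs $\tilde O(mp^\omega)$.

If some output is accepted, raise the lower end of the interval to $f$. If none is, lower the upper end to $f$. After $O(\ell)$ levels, the interval has length at most $p\kappa$.

With probability at least $1-\beta$, no attainable level is rejected. The upper end is then at least $f^*-2p\kappa$, so we hold a feasible matrix of value at least $f^*-6p\kappa=f^*-\epsilon$. Lemma 2.2 completes the proof. ∎

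*Remark 1.* Suppose that we adjoin the unit ball to $m$ ellipsoids centered at the origin. The minimum covering volume equals that of the ball if all their semiaxes are at most $1$. It is at least $1+2\epsilon$ times as large if some semiaxis is at least $1+2\epsilon$. A $(1+\epsilon)$-approximation thus decides, with this gap, whether $m$ unrelated matrices are all positive semidefinite. For a polylogarithmic dependence on $1/\epsilon$, we know of no method for this task that beats matrix multiplication time per matrix. This is evidence that the leading term of (1) is nearly optimal, but it is not an unconditional lower bound.

## 5. Rounding

Because the dependence on $\epsilon$ is polylogarithmic, a rounding follows from a shallow cut argument (cf. [9]).

**Corollary 5.1.** *For $\delta\in(0,1]$, the algorithm of Theorem 4.6 with $\epsilon:=\delta^2/(64n)$ computes a $(1+\delta)n$-rounding of $\mathcal S$ with probability at least $1-\beta$. It does so within the same bound, where $\tilde O$ now hides powers of $\log(mn/\delta)$.*

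*Proof.* We may assume that the $(1+\epsilon)$-approximation is the unit ball. Put $b:=1/((1+\delta)n)$ and $\xi:=1-nb\ge\delta/2$. Suppose that $\mathcal S$ does not contain the concentric ball of radius $b$. After a rotation, $x_1\le b$ on $\mathcal S$. For $t>0$, the set $\mathcal S$ then lies in the ellipsoid

$$\{x:\|x\|^2+t(x_1+1)(x_1-b)\le1\}.$$

Relative to the unit ball, its squared volume is at most

$$(1+tb+t^2)^n/(1+t)\le\exp(-t\xi+2nt^2).$$

For $t=\xi/(4n)$, its relative volume is at most $e^{-\xi^2/(16n)}\le e^{-\epsilon}<1/(1+\epsilon)$. This contradicts the approximation guarantee. ∎

## 6. Concluding remarks

When the number of ellipsoids is large relative to the dimension, their minimum volume covering ellipsoid can be approximated to high accuracy at nearly the cost of one matrix factorization per ellipsoid. The result is theoretical, since the constants grow exponentially with $1/\eta$ and the threshold $m\ge n^{10}$ is large.

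The threshold comes from the union bound in Lemma 4.3 and from minimizing each $F_t$ from scratch. Either step may admit a more economical treatment. We also leave open whether (1) can be attained deterministically, and whether the factor $n^\eta$ can be replaced by a polylogarithmic one.
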